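# SUPERLINEAR CONVERGENCE OF A LINE SEARCH FILTER CUBIC REGULARIZATION ALGORITHM WHEN THE LAGRANGIAN GRADIENT IS ONLY DIRECTIONALLY DIFFERENTIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao proved that a line search filter sequential adaptive cubic regularization algorithm eventually takes full steps and converges superlinearly, assuming twice continuously differentiable data and a Dennis–Moré condition. We obtain the same conclusions without either assumption. We consider runs that converge to a solution with linearly independent constraint gradients and quadratic growth. For data with locally Lipschitz gradients, the only further smoothness needed is directional differentiability of the Lagrangian gradient at that one point. Two rules for the model matrices are given, both using only function values and gradients. The first needs no additional evaluations and gives Q-superlinear convergence if the directional derivative of the optimality residual is injective. The second needs $n-m+1$ additional evaluations per iteration, for $n$ variables and $m$ constraints. It dispenses with injectivity and is Q-quadratic for strongly semismooth gradients. Directional differentiability cannot simply be omitted.

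**Keywords.** Cubic regularization; Directional differentiability; Line search filter; Local convergence; Secant method.

**2020 MSC.** 49J52, 65K05, 90C30, 90C53.

## 1. INTRODUCTION

Adaptive regularization using cubics [1] has been extended to equality constrained optimization by means of composite steps [2–4]. Gao [5] combines such steps with second order corrections and the line search filter of Wächter and Biegler [6, 7]. The main result of that paper, [5, Theorem 3.10], states that full steps are eventually taken and that convergence is superlinear. It requires twice continuously differentiable data, convergent iterates, linearly independent constraint gradients and second order sufficiency. The model matrices are assumed to be bounded and to satisfy a Dennis–Moré condition. The recent method of Dimou and O'Neill [4] converges quadratically, using exact Hessians.

Squared positive parts, Huber terms and quadratic splines lead to problems in which the Hessian need not exist at the solution. For such problems, Newton and SQP methods converge superlinearly if the gradients are semismooth, generalized Hessians are available, and these Hessians satisfy a nonsingularity or definiteness condition [8–10]. Facchinei [11] studied the acceptance of unit steps in this setting. Without semismoothness Newton's method can fail [12].

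Less is known when no second order information is supplied. The superlinear convergence result of Ip and Kyparisis [13] for Broyden's method needs differentiability at the solution. Other secant methods exploit a known composite structure or are one-dimensional [14, 15]. Charisopoulos and Davis [16] avoid nonsingularity assumptions for sharp semismooth functions with known optimal value, but applying their method to the optimality residual again requires generalized Hessians.

In this paper we keep the iteration of [5] and specify the model matrices, which are left open there. We assume linear independence and quadratic growth at the limit $x_*$. Twice differentiability is replaced by a positively homogeneous first order expansion of the Lagrangian gradient at $x_*$, together with a pointwise Hölder-type condition on the constraint Jacobian. Theorem 3.9 gives full steps and Q-superlinear convergence in three cases.

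- **Rule I** uses no additional evaluations. It takes a secant to an earlier iterate whose residual points in nearly the same direction as the current one. It requires the directional derivative of the residual to be injective, which is automatic for twice differentiable data.
- **Rule II** costs about as much as a finite difference reduced Hessian and does not require injectivity. Its Q-order is at least $1+\vartheta$ if the remainders are of Hölder order $\vartheta\in(0,1]$.
- **Bounded matrices** satisfying a directional Dennis–Moré condition are also covered, again under injectivity. This case contains [5, Theorem 3.10].

If restoration steps near $x_*$ are of the order of the constraint violation, it is enough that $x_*$ be an accumulation point of a bounded run. We know of no earlier method, even without constraints, that is proved Q-superlinear with one gradient per iteration for general gradients that are only directionally differentiable at the solution.

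Several ingredients are borrowed. The feasibility argument and the use of an exact penalty function in the analysis follow [6, 7]. Locating a minimizer from Euler's identity, as Rule II does, goes back to Jacobson and Oksman [17]. The augmentation of the secant vector is in the spirit of [18], and the compactness argument for Rule I resembles the one for nearest neighbor rules [19].

Section 2 describes the algorithm and the two rules, and Section 3 contains the convergence analysis. Section 4 examines the scope of the assumptions. Section 5 concludes.

**Notation.** Norms are Euclidean. For a matrix $A$ of full row rank, $A^+:=A^T(AA^T)^{-1}$. The letter $C$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the run but not on $k$.

## 2. DEVELOPMENT OF THE ALGORITHM

The problem is

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{2.1}
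$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $m<n$. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and put $h=\|c\|$ and $\mathscr L(x,\lambda)=f(x)-\lambda^Tc(x)$. Where $A$ has full row rank, define

$$
P=I-A^+A,\qquad R=Pg+A^+c,\qquad r=\|R\|.
$$

The residual $R$ vanishes exactly at KKT points. A subscript $k$ on these functions denotes evaluation at $x_k$.

Let $H_k$ be symmetric and positive semidefinite on $\ker A_k$. The trial step is $d_k=n_k+t_k$, where

$$
n_k=-A_k^+c_k,\qquad 
t_k=\arg\min_{t\in\ker A_k}\Big\{(g_k+H_kn_k)^Tt+\tfrac12t^TH_kt+\tfrac13\sigma_k\|t\|^3\Big\}.
$$

Thus

$$
A_kd_k=-c_k,\qquad P_k(g_k+H_kd_k)+\sigma_k\|t_k\|t_k=0. \tag{2.2}
$$

The step is used only if

$$
\|n_k\|\le\beta_1\min\{1,\beta_2\sigma_k^{-\beta_3/2}\}\,\sigma_k^{-1/2}. \tag{2.3}
$$

The second order correction is $w_k=-A_k^+c(x_k+d_k)$. The predicted decrease for step size $\alpha$ is

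$$
\Delta_k(\alpha)=-\alpha g_k^Td_k-\tfrac12\alpha^2d_k^TH_kd_k-\tfrac13\alpha^3\sigma_k\|d_k\|^3.
$$

When the switching condition

$$
\Delta_k(\alpha)>0\quad\text{and}\quad\Delta_k(\alpha)^\tau(\alpha\sqrt{\sigma_k})^{\tau-1}>\kappa_hh_k^\phi \tag{2.4}
$$

holds, a trial point $\bar x$ must satisfy

$$
f(\bar x)\le f_k-\mu\Delta_k(\alpha). \tag{2.5}
$$

Otherwise it must satisfy

$$
h(\bar x)\le(1-\gamma_h)h_k\quad\text{or}\quad f(\bar x)\le f_k-\gamma_fh_k, \tag{2.6}
$$

and the filter is enlarged to

$$
\mathscr F_{k+1}=\mathscr F_k\cup\{(h,f):h\ge(1-\gamma_h)h_k,\ f\ge f_k-\gamma_fh_k\}. \tag{2.7}
$$

In [5] the tests (2.4) and (2.5) are printed with $\Delta_k(1)$, while the proof of Lemma 3.3 there uses $\Delta_k(\alpha)$. We adopt the latter reading.

**Algorithm 1.**

0. Choose $x_0$, $h_{\max}>h_0$ and constants $0<\sigma_{\min}\le\sigma_{\max}$; $\beta_1,\beta_2,\kappa_h>0$; $\beta_3,\mu,\gamma_h,\gamma_f\in(0,1)$; $\tau\ge1$; $0<\phi\le\tau$; $0<\tau_1\le\tau_2<1$. Set $\mathscr F_0=\{(h,f):h\ge h_{\max}\}$ and $k=0$.
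1. Stop if $r_k=0$. Otherwise choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and $H_k$.
2. If (2.3) fails, go to Step 4. Otherwise compute $d_k$ and $w_k$. Choose $\alpha_k^{\min}\in[0,1]$, with $\alpha_k^{\min}=0$ if $h_k=0$, and set $\alpha=1$.
3. If $\alpha<\alpha_k^{\min}$, go to Step 4. Otherwise put $\bar x=x_k+\alpha d_k+\alpha^2w_k$.
   - If $(h(\bar x),f(\bar x))\notin\mathscr F_k$ and (2.4), (2.5) hold, set $\mathscr F_{k+1}=\mathscr F_k$ and go to Step 5.
   - If $(h(\bar x),f(\bar x))\notin\mathscr F_k$, (2.4) fails and (2.6) holds, apply (2.7) and go to Step 5.
   - In all other cases replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and repeat Step 3.
4. (Restoration.) Find $\bar x$ satisfying (2.6) and $(h(\bar x),f(\bar x))\notin\mathscr F_k$. Apply (2.7).
5. Set $x_{k+1}=\bar x$, increase $k$ by one and go to Step 1.

The choices of $\sigma_k$ and $\alpha_k^{\min}$ analyzed in [5] are admissible, as is the range $\phi<1/2$ used there.

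We construct $H_k$ from an estimate $s_k$ of the error $x_k-x_*$. Put $s_k^\perp=(I-P_k)s_k$ and

$$
y_k=P_kg_k+\rho_ks_k^\perp,\qquad 
\rho_k=1+\frac{2\max\{0,-s_k^TP_kg_k\}}{\|s_k^\perp\|^2},
$$

with $\rho_k=1$ if $s_k^\perp=0$. For a fixed $M>0$, let

$$
B_k=I-\frac{s_ks_k^T}{s_k^Ts_k}+\frac{y_ky_k^T}{s_k^Ty_k},\qquad
H_k=\begin{cases}B_k&\text{if }s_k^Ty_k>0\text{ and }\|B_k\|^2h_k\le M,\\ I&\text{otherwise.}\end{cases} \tag{2.8}
$$

The matrix $B_k$ is one BFGS update of the identity, so $H_k$ is always positive definite. The vector $s_k$ is given by one of the following rules.

**Rule I.** Let $u_i=R_i/r_i$ and $s_0=0$. For $k\ge1$, let $j=j(k)$ attain the minimum

$$
\chi_k=\min_{0\le j<k}\Big\{\|u_k-u_j\|+\frac{r_k}{r_j}+\frac1{j+1}\Big\},
\qquad\text{and set}\qquad s_k=\frac{r_k}{r_j}(x_j-x_k). \tag{2.9}
$$

**Rule II.** Start with $\theta_0=1$. In iteration $k$, put $\lambda_k=(A_k^+)^Tg_k$, $L_k=\mathscr L(\cdot,\lambda_k)$ and $z^0=x_k+n_k$. For $i=1,\dots,n-m$, choose a unit vector $v^i\in\ker A_k$ orthogonal to $\eta^1,\dots,\eta^{i-1}$, and compute

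$$
\begin{aligned}
z^i&=z^0+\theta_kr_kv^i,\\
\eta^i&=P_k\big(\nabla L_k(z^i)-\nabla L_k(z^0)\big),\\
b^i&=\nabla L_k(z^i)^T(z^i-z^0)-2\big(L_k(z^i)-L_k(z^0)\big).
\end{aligned}
$$

If

$$
(v^i)^T\eta^i\ge r_k\qquad(i=1,\dots,n-m), \tag{2.10}
$$

then the $\eta^i$ form a basis of $\ker A_k$. In that case solve the equations $(\eta^i)^T\xi=b^i$ for $\xi\in\ker A_k$ and set $s_k=-n_k-\xi$. Otherwise set $s_k=0$. Finally, put $\theta_{k+1}=2\theta_k$ if (2.10) fails and $\theta_k^2r_k\le1$, and $\theta_{k+1}=\theta_k$ in all other cases.

## 3. LOCAL CONVERGENCE RATE

**Assumptions A.**

(A1) Algorithm 1 generates an infinite bounded sequence $\{x_k\}$, and every $A_k$ has full row rank.

(A2) $x_*$ is a KKT point with multiplier $\lambda_*$, the matrix $A_*=A(x_*)$ has full row rank, and $\|A(x_*+p)-A_*\|=o(\|p\|^{1/2})$.

(A3) There is a continuous map $\Phi:\mathbb R^n\to\mathbb R^n$, with $\Phi(tp)=t\Phi(p)$ for $t\ge0$, such that

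$$
\nabla_x\mathscr L(x_*+p,\lambda_*)=\Phi(p)+o(\|p\|).
$$

(A4) $p^T\Phi(p)>0$ for every nonzero $p\in\ker A_*$.

(A5) Either $x_k\to x_*$, or $x_*$ is an accumulation point of $\{x_k\}$ and restoration steps taken from a neighborhood of $x_*$ satisfy $\|x_{k+1}-x_k\|\le Ch_k$.

If $g$ and $A$ are locally Lipschitz, the estimate in (A2) is automatic, and (A3) is equivalent to directional differentiability of $\nabla_x\mathscr L(\cdot,\lambda_*)$ at $x_*$ [20]. The restoration bound in (A5) holds, for example, if a nearest feasible point is returned.

We write $p_k=x_k-x_*$ and $e_k=\|p_k\|$, which is positive because the algorithm does not stop. With $P_*=P(x_*)$, let

$$
F=f-f(x_*),\qquad \ell=F-\lambda_*^Tc,\qquad G(p)=P_*\Phi(p)+(I-P_*)p.
$$

The remainders are measured by the nondecreasing function

$$
\omega(\delta)=\delta+\sup_{0<\|p\|\le\delta}\Big\{\frac{\|\nabla\ell(x_*+p)-\Phi(p)\|}{\|p\|}+\|A(x_*+p)-A_*\|\Big\},
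$$

which tends to zero with $\delta$.

Lemma 3.1 collects the local estimates. Lemmas 3.2–3.5 concern the filter, and Lemmas 3.6–3.8 concern the matrices. The main result is Theorem 3.9.

**Lemma 3.1.** *Suppose that (A2)–(A4) hold. Then $\|p\|/C\le\|G(p)\|\le C\|p\|$ for all $p$. There are $a,\nu>0$ such that, for $x=x_*+p$ with $e=\|p\|$ small,*

$$
\nabla\ell(x)=O(e),\qquad \ell(x)=O(e^2),\qquad 2\ell(x)=\nabla\ell(x)^Tp+O(\omega(e)e^2), \tag{3.1}
$$

$$
\ell(x)+\nu h(x)^2\ge ae^2,\qquad F(x)+\nu h(x)\ge ae^2, \tag{3.2}
$$

$$
A(x)p=c(x)+O(\omega(e)e),\qquad R(x)=G(p)+O(\omega(e)e),\qquad e/C\le r(x)\le Ce. \tag{3.3}
$$

*Proof.* Integration along the segment from $x_*$ to $x$ gives

$$
\ell(x)=\tfrac12p^T\Phi(p)+O(\omega(e)e^2),\qquad c(x)=A_*p+O(\omega(e)e). \tag{3.4}
$$

With (A3), this proves (3.1) and the first relation in (3.3).

By (A4) and compactness of the unit sphere, there are $a,\nu_0>0$ with

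$$
\tfrac12p^T\Phi(p)+\nu_0\|A_*p\|^2\ge2a\|p\|^2\quad\text{for all }p.
$$

Hence $\ell+\nu_0h^2\ge ae^2$ for small $e$. Since $F=\ell+\lambda_*^Tc$, (3.2) holds with $\nu=\nu_0+\|\lambda_*\|$.

Next, $Pg=P\nabla\ell$, and both $P(x)-P_*$ and $A(x)^+-A_*^+$ are $O(\omega(e))$. This gives the expansion of $R$. If $G(p)=0$, then $p\in\ker A_*$ and $P_*\Phi(p)=0$, so $p=0$ by (A4). Continuity and homogeneity now give the bounds on $G$, and those on $r$ follow. □

Every $p\in\ker A_*$ is tangent to a feasible curve. Thus (3.2) and (3.4) show that, under (A2) and (A3), condition (A4) is equivalent to quadratic growth of $f$ on the feasible set at $x_*$.

Let $\mathscr A$ be the set of iterations in which (2.7) is applied, and put $\psi=\phi/\tau\in(0,1]$. The acceptance rules imply

$$
h_j\le(1-\gamma_h)h_l\quad\text{or}\quad f_j\le f_l-\gamma_fh_l\qquad(l\in\mathscr A,\ j>l). \tag{3.5}
$$

Since $\alpha\le1$ and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$, there is $\kappa_0>0$ such that

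$$
\Delta_k(\alpha)\ge\kappa_0h_k^\psi\ \text{ if (2.4) holds},\qquad 
\alpha\Delta_k(\alpha)\le Ch_k^\psi\ \text{ if (2.4) fails}. \tag{3.6}
$$

In particular, $f_{k+1}\le f_k-\mu\kappa_0h_k^\psi$ for $k\notin\mathscr A$. From (2.2) we also have

$$
-g_k^Tt_k=t_k^TH_kn_k+t_k^TH_kt_k+\sigma_k\|t_k\|^3. \tag{3.7}
$$

If $h_k=0$, then restoration is not invoked and $d_k=t_k\ne0$. By (3.7), $\Delta_k(\alpha)>0$ on $(0,1]$, so (2.4) holds. Consequently $h_l>0$ for all $l\in\mathscr A$.

**Lemma 3.2.** *Suppose that (A1) holds. Then $h_k\to0$.*

*Proof.* Suppose that $\mathscr K=\{k:h_k\ge\varepsilon\}$ is infinite for some $\varepsilon>0$. By (3.5), the pairs $(h_l,f_l)$ with $l\in\mathscr A\cap\mathscr K$ are at mutual distance at least $\varepsilon\min\{\gamma_h,\gamma_f\}$. They are bounded, so $\mathscr A\cap\mathscr K$ is finite.

Let $k<k'$ be consecutive elements of $\mathscr K$ beyond this finite set. Let $l$ be the first index in $(k,k']$ that belongs to $\mathscr A\cup\{k'\}$. Then $f_l\le f_k-\mu\kappa_0\varepsilon^\psi$. If $l<k'$, then $h_l<\varepsilon\le h_{k'}$, and (3.5) gives $f_{k'}\le f_l$. In either case $f_{k'}\le f_k-\mu\kappa_0\varepsilon^\psi$. Thus $f_k\to-\infty$ along $\mathscr K$, contrary to (A1). □

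**Lemma 3.3.** *Suppose that (A1)–(A4) hold and $\sup_k\|H_k\|^2h_k<\infty$. Put $\kappa=\frac13\min\{\psi,\frac12\}$. Whenever $e_k$ is sufficiently small, $\|d_k\|\le Ce_k^{1/4}$. If in addition $x_{k+1}$ is produced by Step 3, then*

$$
\|x_{k+1}-x_k\|\le Ce_k^{1/4},\qquad\text{and}\qquad\|x_{k+1}-x_k\|\le Ch_k^\kappa\ \text{ if }k\in\mathscr A. \tag{3.8}
$$

*Proof.* We have $\|n_k\|\le Ch_k$, so $\|H_kn_k\|\le Ch_k^{1/2}$. By (3.7),

$$
\sigma_k\|t_k\|^2\le\|P_kg_k\|+Ch_k^{1/2}\le Ce_k^{1/2},
$$

which bounds $d_k$. Since $c(x_k+d_k)=c(x_k+d_k)-c_k-A_kd_k$, we have $\|w_k\|\le C\|d_k\|$. Hence $\|x_{k+1}-x_k\|\le C\alpha\|d_k\|$ for the accepted step size $\alpha$, and the first part of (3.8) follows.

Using (3.7), $t_k^TH_kt_k\ge0$ and $\|d_k\|^3-\|t_k\|^3\le Ch_k$, we obtain

$$
\Delta_k(\alpha)\ge\tfrac23\alpha\sigma_k\|d_k\|^3-Ch_k^{1/2}.
$$

If $k\in\mathscr A$, then (2.4) fails, and (3.6) yields

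$$
\alpha^3\|d_k\|^3\le\alpha^2\|d_k\|^3\le C(h_k^\psi+h_k^{1/2}).
$$

This proves the second part. □

**Lemma 3.4.** *Suppose that Assumptions A hold and $\sup_k\|H_k\|^2h_k<\infty$. Then $x_k\to x_*$.*

*Proof.* Only the second alternative in (A5) needs attention. Under it, (3.8) also holds for restoration steps. Hence there is $C_1$ such that, for every sufficiently small $\delta>0$, the inequality $e_k\le\delta$ implies that (3.2) holds at $x_{k+1}$ and that

$$
f_{k+1}\le f_k+C_1h_k^\kappa\quad\text{if }k\in\mathscr A.
$$

Fix such a $\delta$, and choose $b>0$ so small that

$$
(1+\nu)b+\frac{C_1b^\kappa}{1-(1-\gamma_h)^\kappa}\le a\delta^2.
$$

By (A5) and Lemma 3.2, there is $k_0$ with $e_{k_0}\le\delta$, $F(x_{k_0})\le b$ and $h_k\le b$ for all $k\ge k_0$.

Assume that $e_{k_0},\dots,e_k\le\delta$. Let $l_0<\dots<l_q=k+1$ be the indices $l\in[k_0,k+1]$ such that $f_l<f_j$ for all $j\in(l,k+1]$. Then $l_0$ minimizes $f_j$ over $[k_0,k+1]$, and $l_{i+1}$ minimizes it over $(l_i,k+1]$.

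For $i<q$, iteration $l_i$ increases $f$, so $l_i\in\mathscr A$. As $f_{l_{i+1}}>f_{l_i}$, (3.5) gives $h_{l_{i+1}}\le(1-\gamma_h)h_{l_i}$. Therefore

$$
f_{l_{i+1}}\le f_{l_i+1}\le f_{l_i}+C_1(1-\gamma_h)^{i\kappa}b^\kappa.
$$

Summing over $i$ and using $f_{l_0}\le f_{k_0}$, we get $F(x_{k+1})+\nu h_{k+1}\le a\delta^2$. By (3.2), $e_{k+1}\le\delta$. Induction gives $e_k\le\delta$ for all $k\ge k_0$, and $\delta$ can be taken arbitrarily small. □

**Lemma 3.5.** *Suppose that (A1)–(A4) hold, $x_k\to x_*$, $\{H_k\}$ is bounded and $p_k+d_k=o(e_k)$. Then, for all large $k$,*

$$
x_{k+1}=x_k+d_k+w_k,\qquad e_{k+1}\le\|p_k+d_k\|+C\omega(e_k)e_k. \tag{3.9}
$$

*Proof.* Since $n_k\to0$, (2.3) holds for large $k$, and $\bar x_k=x_k+d_k+w_k$ is the first trial point.

Let $\zeta_k$ be the maximum of $\|A(x)-A_k\|$ over the ball $\|x-x_*\|\le e_k$. Then $\zeta_k\le2\omega(e_k)$ and $\zeta_k=o(e_k^{1/2})$. Integrating $A$ along $d_k$ gives $c(x_k+d_k)=O(\zeta_ke_k)$, so $w_k=O(\zeta_ke_k)$. Thus $\|\bar x_k-x_*\|$ obeys the bound in (3.9) and is $o(e_k)$. Integrating along $w_k$ gives $c(\bar x_k)=O(\zeta_k^2e_k)$. With (3.1), it follows that

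$$
h(\bar x_k)=o(e_k^2),\qquad F(\bar x_k)=o(e_k^2). \tag{3.10}
$$

*The test (2.5).* By (2.2) and (3.7),

$$
g_k^Td_k=\nabla\ell(x_k)^Td_k-\lambda_*^Tc_k,\qquad 
d_k^TH_kd_k=-\nabla\ell(x_k)^Td_k+O(e_kh_k+e_k^3).
$$

Since $d_k=-p_k+o(e_k)$, (3.1) gives

$$
\Delta_k(1)=\tfrac12\nabla\ell(x_k)^Tp_k+\lambda_*^Tc_k+o(e_k^2+h_k)=F(x_k)+o(e_k^2+h_k). \tag{3.11}
$$

Consider the large $k$ for which (2.4) holds at $\alpha=1$. By (3.6), $h_k\le\Delta_k(1)/\kappa_0$. Then (3.2) and (3.11) imply $e_k^2+h_k=O(\Delta_k(1))$. By (3.10) and (3.11),

$$
f_k-f(\bar x_k)=(1+o(1))\Delta_k(1),
$$

so (2.5) holds.

*The test (2.6) and the filter.* There is $k_0$ such that, whenever $k_0\le l\le k$ and $e_k\le e_l$,

$$
h(\bar x_k)<(1-\gamma_h)h_l\quad\text{or}\quad f(\bar x_k)<f_l-\gamma_fh_l. \tag{3.12}
$$

Indeed, if both inequalities fail, then (3.2) gives

$$
ae_k^2\le F(x_l)+\nu h_l\le F(\bar x_k)+\frac{\nu+\gamma_f}{1-\gamma_h}h(\bar x_k),
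$$

which contradicts (3.10) for large $k$. The case $l=k$ of (3.12) gives (2.6). The first coordinates of the points of $\mathscr F_{k_0}$ are bounded away from zero, so $(h(\bar x_k),f(\bar x_k))\notin\mathscr F_{k_0}$ for large $k$.

Call $k\ge k_0$ a record if $e_k\le e_l$ for all $l\in[k_0,k]$. Since $0<e_k\to0$, there are arbitrarily large records. At a sufficiently large record, (3.12) shows that $\bar x_k$ is acceptable to all of $\mathscr F_k$. Hence $x_{k+1}=\bar x_k$, and $k+1$ is again a record. Induction completes the proof. □

**Lemma 3.6.** *Suppose that (A1)–(A4) hold, $x_k\to x_*$, and $H_k$ is given by (2.8) with $s_k-p_k=o(e_k)$. Then $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and for large $k$*

$$
\|p_k+d_k\|\le C\big(\|s_k-p_k\|+\omega(e_k)e_k\big). \tag{3.13}
$$

*Proof.* By (3.3), $h_k\le C\|s_k^\perp\|+o(e_k)$. Also $\|s_k^\perp\|\le2e_k$ for large $k$. Hence (3.1) and (3.2) give, for some $C_2>0$ and all large $k$,

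$$
s_k^TP_kg_k=\nabla\ell(x_k)^T(s_k-s_k^\perp)\ge2\ell(x_k)-Ce_k\|s_k^\perp\|-o(e_k^2)\ge ae_k^2-C_2e_k\|s_k^\perp\|.
$$

If $\|s_k^\perp\|\le ae_k/(2C_2)$, then $s_k^TP_kg_k\ge ae_k^2/2$ and $\rho_k=1$. Otherwise $\rho_k\le C$, because $s_k^TP_kg_k=O(e_k^2)$. In both cases

$$
s_k^Ty_k=|s_k^TP_kg_k|+\|s_k^\perp\|^2\ge e_k^2/C,\qquad\|y_k\|\le Ce_k.
$$

It follows that

$$
\operatorname{tr}B_k=n-1+\frac{\|y_k\|^2}{s_k^Ty_k}\le C,\qquad \det B_k=\frac{s_k^Ty_k}{\|s_k\|^2}\ge\frac1C.
$$

So $H_k=B_k$ for large $k$, and the matrices and their inverses are bounded. Now (3.7) gives $t_k=O(e_k)$.

Put $z=s_k+d_k$. By (3.3), its normal component

$$
(I-P_k)z=(I-P_k)(s_k-p_k)+A_k^+(A_kp_k-c_k)
$$

is bounded by the right side of (3.13). Since $P_kH_ks_k=P_ky_k=P_kg_k$, (2.2) becomes

$$
P_kH_kP_kz=-P_kH_k(I-P_k)z-\sigma_k\|t_k\|t_k.
$$

The matrices $H_k$ are uniformly positive definite and $e_k\le\omega(e_k)$, so $P_kz$ satisfies the same bound. Finally, $p_k+d_k=z+(p_k-s_k)$. □

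When $G$ is injective, continuity and compactness give the following implication for bounded sequences $\{q_k\}$ and $\{q_k'\}$:

$$
G(q_k)-G(q_k')\to0\quad\Longrightarrow\quad q_k-q_k'\to0. \tag{3.14}
$$

**Lemma 3.7.** *Suppose that (A1)–(A4) hold, $x_k\to x_*$ and $G$ is injective. Then Rule I gives $\chi_k\to0$ and $s_k-p_k=o(e_k)$. If*

$$
\|p-p'\|\le C\|G(p)-G(p')\|\quad\text{for all }p,p', \tag{3.15}
$$

*then, for large $k$,*

$$
\|s_k-p_k\|\le C\big(\chi_k+\omega(e_{j(k)})+\omega(e_k)\big)e_k.
$$

*Proof.* Suppose that $\chi_k\ge3\delta>0$ along a subsequence. We may assume that $u_k\to u$ along it. Fix an index $j$ of this subsequence with $\|u_j-u\|<\delta/2$ and $1/(j+1)<\delta$. For all large $k$ in the subsequence, $\|u_k-u_j\|<\delta$ and $r_k/r_j<\delta$. This gives $\chi_k<3\delta$, a contradiction. Hence $\chi_k\to0$, and in particular $j(k)\to\infty$.

By (3.3), the vectors $q_i=p_i/r_i$ are bounded and satisfy $G(q_i)=u_i+O(\omega(e_i))$. With $j=j(k)$, we obtain

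$$
\|G(q_j)-G(q_k)\|\le\chi_k+C\big(\omega(e_j)+\omega(e_k)\big)\to0.
$$

By (2.9),

$$
s_k-p_k=r_k(q_j-q_k)-\frac{r_k}{r_j}p_k,\qquad\frac{r_k}{r_j}\le\chi_k.
$$

The two assertions now follow from (3.14) and (3.15), respectively. □

**Lemma 3.8.** *Suppose that (A1)–(A4) hold and $x_k\to x_*$. Under Rule II, $\theta_k$ is eventually constant, and $\|s_k-p_k\|\le C\omega(Ce_k)e_k$ for large $k$.*

*Proof.* We have $\lambda_k-\lambda_*=(A_k^+)^T\nabla\ell(x_k)=O(e_k)$ and

$$
L_k-f(x_*)=\ell-(\lambda_k-\lambda_*)^Tc. \tag{3.16}
$$

Suppose that $\theta_k$ is doubled infinitely often. Along the doubling iterations, $\theta_k\to\infty$ and $\theta_kr_k\le1/\theta_k\to0$. Since $z^0-x_*=O(e_k)$, we have $(z^i-x_*)/(\theta_kr_k)=v^i+o(1)$. By (3.16), (A3) and the uniform continuity of $\Phi$ on bounded sets,

$$
\frac{(v^i)^T\eta^i}{\theta_kr_k}=(v^i)^T\Phi(v^i)+o(1).
$$

The $v^i$ are unit vectors with $A_*v^i\to0$. By (A4), the right side is eventually bounded below by a positive constant. Thus (2.10) holds at all late doubling iterations, which is impossible.

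Hence $\theta_k$ is eventually constant. For large $k$ we then have $\theta_k^2r_k\le1$ and no doubling, so (2.10) holds.

The points $x_k,z^0,\dots,z^{n-m}$ now lie within distance $C_3e_k$ of $x_*$ for some $C_3\ge1$. Put $\omega_k=\omega(C_3e_k)$ and $\xi_*=-P_kp_k$. By (3.3),

$$
x_*=z^0+\xi_*+O(\omega_ke_k). \tag{3.17}
$$

Every $z^i$ satisfies $c_k+A_k(z^i-x_k)=0$. Therefore $c(z^i)=O(\omega_ke_k)$, and by (3.3) also $A(z^i)(z^i-x_*)=O(\omega_ke_k)$. Moreover $\nabla L_k(z^i)=O(e_k)$. Combining these estimates with (3.16), (3.17) and the last relation of (3.1) at $z^i$, we get

$$
2\big(L_k(z^i)-f(x_*)\big)=\nabla L_k(z^i)^T(z^i-z^0-\xi_*)+O(\omega_ke_k^2),\qquad i=0,\dots,n-m.
$$

Subtracting the equation for $i=0$ eliminates $f(x_*)$ and leaves

$$
(\eta^i)^T\xi_*=b^i+O(\omega_ke_k^2),\qquad i=1,\dots,n-m.
$$

Consider the square matrix whose columns are the vectors $\eta^i/r_k$, written in an orthonormal basis of $\ker A_k$. It is bounded. By (2.10) and the choice of $v^i$, each column is at distance at least one from the span of the preceding columns. Its determinant therefore has modulus at least one, and its inverse is bounded. It follows that $\xi-\xi_*=O(\omega_ke_k)$. Since $s_k-p_k=x_*-z^0-\xi$, the assertion follows from (3.17). □

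**Theorem 3.9.** *Suppose that Assumptions A hold and that one of the following conditions is satisfied.*

*(a) $H_k$ is given by (2.8) and Rule I, and $G$ is injective.*

*(b) $H_k$ is given by (2.8) and Rule II.*

*(c) $\{H_k\}$ is bounded, $G$ is injective, and $P_k\big(H_kd_k+\Phi(-d_k)\big)=o(\|d_k\|)$.*

*Then $x_{k+1}=x_k+d_k+w_k$ for all sufficiently large $k$, and $x_k\to x_*$ Q-superlinearly. In cases (a) and (b), $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded.*

*Suppose in addition that $\omega(\delta)=O(\delta^\vartheta)$ for some $\vartheta\in(0,1]$. Then in case (b)*

$$
\|x_{k+1}-x_*\|=O\big(\|x_k-x_*\|^{1+\vartheta}\big), \tag{3.18}
$$

*and in case (a), provided that (3.15) holds,*

$$
\|x_k-x_*\|\le(C/k)^{k/n}\qquad(k\ge1). \tag{3.19}
$$

*Proof.* In every case $\sup_k\|H_k\|^2h_k<\infty$, so $x_k\to x_*$ by Lemma 3.4.

In cases (a) and (b), Lemmas 3.7 and 3.8 give $s_k-p_k=o(e_k)$. By Lemma 3.6, the matrices and their inverses are bounded and $p_k+d_k=o(e_k)$.

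In case (c), Lemma 3.3 gives $d_k\to0$. By (2.2) and the hypothesis,

$$
R_k=P_k\Phi(-d_k)-(I-P_k)d_k+o(\|d_k\|)=G(-d_k)+o(\|d_k\|).
$$

Lemma 3.1 then shows that $\|d_k\|=O(r_k)$ and $G(-d_k/r_k)-G(p_k/r_k)\to0$. By (3.14), again $p_k+d_k=o(e_k)$.

Lemma 3.5 now gives full steps and $e_{k+1}=o(e_k)$ in all three cases. The estimate (3.18) follows from (3.9), (3.13) and Lemma 3.8.

It remains to prove (3.19). Superlinear convergence implies $\omega(e_i)\le C/(i+1)$ for all $i$, and $r_k/r_j\le C2^{j-k}$ for $j<k$. Since $\chi_k\ge1/(j(k)+1)$, the estimates (3.9), (3.13) and Lemma 3.7 give

$$
e_{k+1}\le C\chi_ke_k\qquad(k\ge1).
$$

For $\delta\in(0,1)$, partition the unit sphere into at most $C\delta^{1-n}$ sets of diameter at most $\delta$. For each set, consider the first index $j\ge1/\delta$, if there is one, such that $u_j$ lies in it. Every $k\ge j+C/\delta$ with $u_k$ in the same set has $\chi_k\le3\delta$. Consequently

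$$
\#\{k:\chi_k>3\delta\}\le C\delta^{-n},
$$

with $C$ independent of $\delta$. The $i$th largest of the numbers $\chi_k$ is therefore at most $Ci^{-1/n}$. Hence $e_{k+1}\le e_1C^k(k!)^{-1/n}$, and Stirling's formula gives (3.19). □

## 4. SCOPE OF THE ASSUMPTIONS

**Twice differentiable data.** Here $\Phi(p)=Wp$ with $W=\nabla_{xx}^2\mathscr L(x_*,\lambda_*)$, and (A4) is the usual second order sufficient condition. The map $G$ is linear, so it is injective by Lemma 3.1. Under Assumptions L of [5] we have $d_k\to0$ by Lemma 3.3. Condition (L5) there then implies $(H_k-W)d_k=o(\|d_k\|)$. Hence Theorem 3.9(c) contains [5, Theorem 3.10].

**Semismooth gradients.** If $g$ and $A$ are semismooth at $x_*$, then (A3) holds. If they are strongly semismooth, then $\omega(\delta)=O(\delta)$ [8], and (3.18) is Q-quadratic convergence.

Suppose further that every matrix in the Clarke Jacobian of $\nabla\ell$ at $x_*$ is positive definite on $\ker A_*$, as in the theory of semismooth SQP [10]. Clarke's mean value theorem [21, Proposition 2.6.5] and a passage to the limit give $\Phi(p)-\Phi(p')=V(p-p')$ for some $V$ in that compact set. Taking $p'=0$ gives (A4). The matrices $P_*V+I-P_*$ are uniformly nonsingular, which gives (3.15). So both rules apply in this setting without evaluating any generalized Hessian.

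The next two examples lie outside both settings. In each of them $x_*=0$, $\lambda_*=1$ and $\omega(\delta)=O(\delta)$.

**Example 4.1.** For $x=(u,v)\in\mathbb R^2$, let

$$
f=v+\int_0^ut^2\sin(1/t)\,dt,\qquad c=v-u^2-\max\{0,u\}^2.
$$

The gradient $\nabla\ell$ is neither differentiable nor semismooth at the origin. Nevertheless (A2)–(A4) hold, and $G(u,v)=(2u+2\max\{0,u\},\,v)$ satisfies (3.15). Both rules apply.

**Example 4.2.** Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$. For $x=(u,v)\in\mathbb R^2\times\mathbb R$, let

$$
f=v+\sum_{i=1}^3\max\{0,a_i^Tu\}^2,\qquad c=v-\|u\|^3.
$$

Conditions (A2)–(A4) hold. In a sector around $a_1$ only one term of the sum is nonzero. Hence some generalized reduced Hessians at the origin are singular, and $G$ is not injective. Every run of Rule II satisfying (A1) and (A5) still converges Q-quadratically.

Because (A3) concerns a single point, it holds generically for arbitrary data with Lipschitz gradients. The following argument adapts the classical one for smooth programs [22].

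**Corollary 4.3.** *Let $g$ and $A$ be locally Lipschitz. For almost every $(v,b)\in\mathbb R^n\times\mathbb R^m$, the problem*

$$
\text{minimize }f(x)-v^Tx\quad\text{subject to}\quad c(x)=b
$$

*has the following property. If $x_*$ is a KKT point and a local minimizer, then every run with Rule I or Rule II that satisfies (A1) and (A5) eventually takes full steps and converges to $x_*$ Q-superlinearly.*

*Proof.* The map $T(x,\lambda)=(g(x)-A(x)^T\lambda,\,c(x))$ is locally Lipschitz from $\mathbb R^{n+m}$ to itself. Let $E$ be the set where $T$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [23], $T(E)$ has measure zero.

Let $(v,b)\notin T(E)$. A KKT pair satisfies $T(x_*,\lambda_*)=(v,b)$, so $T$ has there a nonsingular derivative

$$
\begin{pmatrix}W&-A_*^T\\A_*&0\end{pmatrix}.
$$

Thus (A2) holds, and (A3) holds with $\Phi(p)=Wp$. The matrix $W$ is symmetric, being the derivative of a gradient. At a local minimizer it is positive semidefinite on $\ker A_*$, by (3.4) along feasible curves. Nonsingularity of the displayed matrix makes it positive definite there. Hence (A4) holds, $G$ is injective, and Theorem 3.9 applies. □

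For an individual problem, however, Lipschitz gradients and strong convexity cannot replace (A3). This follows from a resisting oracle argument of the classical kind [24], which we include for completeness.

**Proposition 4.4.** *There is $q\in(0,1)$ with the following property. Consider any deterministic method that successively queries points $z_0,z_1,\dots\in\mathbb R$ and receives the value and all existing derivatives of the objective at each. Then there is a function $\varphi$ with minimizer $u_*$ such that all difference quotients of $\varphi'$ lie in $[\frac12,\frac32]$ and $|z_k-u_*|\ge\frac12q^{k+1}$ for all $k$.*

*Proof.* Fix a smooth function $\beta$, supported in $(-1,1)$, with $\beta(u)=u$ on $[-\frac12,\frac12]$. Choose $q\in(0,\frac18]$ with $2q\max|\beta''|\le\frac12$.

We construct functions $\varphi_k$ and intervals $I_k=[a_k-q^k,a_k+q^k]$ such that $\varphi_k'(u)=u-a_k$ on $I_k$. Start with $\varphi_0(u)=u^2/2$ and $a_0=0$. Given $z_k$, choose $\varsigma\in\{-1,1\}$ so that the interval $I_{k+1}$ centered at $a_{k+1}=a_k+2\varsigma q^{k+1}$ does not contain $z_k$. This is possible because the two candidate intervals are disjoint. Answer the query using

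$$
\varphi_{k+1}(u)=\varphi_k(u)-2\varsigma q^{2k+1}\beta\big((u-a_k)/q^k\big).
$$

The interval $I_{k+1}$ lies in the middle half of $I_k$, where $\varphi_{k+1}'(u)=u-a_{k+1}$. Since $\varphi_k''=1$ on $I_k$, the bounds $\frac12\le\varphi_k''\le\frac32$ are preserved.

The functions $\varphi_k$ and their first derivatives converge uniformly. The limit $\varphi$ has the stated difference quotients, and its minimizer is the common point $u_*$ of the intervals $I_k$. It agrees with $\varphi_{k+1}$ outside $I_{k+1}$, so all answers are valid for $\varphi$. Finally, $u_*$ lies in the middle half of $I_{k+1}$ while $z_k\notin I_{k+1}$. □

The problem of minimizing $\varphi(u)$ subject to $v=0$ has the form (2.1), with Lipschitz gradients, a regular constraint and quadratic growth. So no deterministic method that evaluates its iterates, and makes a bounded number of evaluations per iteration, is even R-superlinear on this whole class.

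## 5. CONCLUSION

The full step property and the Q-superlinear rate of the line search filter cubic regularization algorithm do not depend on the existence of a Hessian. Under Assumptions A, suitable model matrices can be built from first order information. This takes no additional evaluations when $G$ is injective, and $n-m+1$ additional evaluations per iteration in general.

The results are local, and we have not tested the rules numerically. Rule I stores all earlier iterates, and its guaranteed rate deteriorates with the dimension. We do not know whether its conclusion can be obtained with bounded memory, or without injectivity and at no extra cost in evaluations.
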